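# Limits of Measuring Progress in Probabilistic LTL Model Checking

Claude

*Autonomous unpublished manuscript*

## Abstract

The progress measure of Zhang and Van Breugel turns an unfinished search of a probabilistic system into a lower bound on the probability that a property $\phi$ holds. Cormie-Bowins and Van Breugel computed it in time exponential in $\phi$ and polynomial in the search, under two restrictions: $\phi$ is an LTL formula without negation, and the search has not found a violation of $\phi$.

We show that neither restriction can be lifted. If a single occurrence of a negated atomic proposition is allowed, then deciding whether the progress is positive is EXPSPACE-complete, even for a fixed search that has found no violation. Writing the progress as a fraction can then take doubly exponentially many bits. The same lower bounds hold without negation if violations are allowed. With both restrictions in place, it is PSPACE-hard to tell progress zero from progress at least $1-2^{-n}$, which proves a conjecture of Cormie-Bowins and Van Breugel in a strong form. In contrast, the best lower bound that a search justifies, which can be much larger than its progress, can be computed for all of LTL in time exponential in $\phi$ and polynomial in the search.

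## 1 Introduction

A probabilistic model checker that exhausts its memory has seen only a part of the system. That part may still show that the property holds with high probability. The progress measure of Zhang and Van Breugel [13] makes this precise. It maps the explored transitions, called the search, and a property $\phi$ to a lower bound on the probability of $\phi$.

Cormie-Bowins and Van Breugel [4] considered LTL$_+$, the fragment of linear temporal logic (LTL) without negation. For searches that have not found a violation, they gave two algorithms. The first computes the progress in time exponential in the formula and polynomial in the search. The second computes a lower bound of the progress in polynomial time, and this bound is tight for invariants.

They left four problems open. They asked how to handle all of LTL, and for which formulae the polynomial time bound is tight. They conjectured that computing progress is PSPACE-hard. They also conjectured that a search which has found a violation of a safety property has made progress on its negation.

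We address all four problems. Our main contributions are the following.

1. *One negation costs an exponential.* There is a fixed search for which deciding positive progress is EXPSPACE-complete, for formulae that contain one negated atomic proposition and of which the search has found no violation. For such a formula with $O(n)$ temporal subformulae, the progress can be positive and smaller than $2^{-2^{2^n}}$. Hence, unconditionally, no algorithm outputs it as a fraction within the time bound of [4]. The same lower bounds hold for LTL$_+$ if violations are allowed (Theorem 14).

2. *Polynomial time gives no approximation.* For LTL$_+$ and searches without violations, it is PSPACE-hard to distinguish progress $0$ from progress at least $1-2^{-n}$ (Theorem 20). We also show that the bound of [4] is tight precisely for the formulae without a good prefix, a condition that can be tested in linear time for LTL$_+$ (Theorem 22).

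3. *The optimal measure is cheaper.* The largest lower bound that can be inferred from a search can be computed within the time bound of [4], for all LTL formulae and all searches (Theorem 25). It equals the progress wherever the first algorithm of [4] applies. The conjecture about safety properties fails for progress, but holds for this measure and safety properties expressed in LTL (Section 7).

## 2 Progress and Good Prefixes

We first recall the notions of [4, 13] that we need. Then we express progress in terms of the paths that leave the search.

Let $AP$ be a finite set of atomic propositions. LTL formulae are built from true, false and $a\in AP$ by means of $\neg$, $\wedge$, $\vee$, $\bigcirc$, $\mathcal U$ and $\mathcal R$, and are interpreted on $(2^{AP})^\omega$ as in [1]. We write $\lozenge\phi$ for $\text{true}\,\mathcal U\,\phi$ and $\square\phi$ for $\text{false}\,\mathcal R\,\phi$. The length of $\phi$ is $|\phi|$. The number of its distinct temporal subformulae, that is, those with main connective $\bigcirc$, $\mathcal U$ or $\mathcal R$, is $k(\phi)$.

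LTL$_+$ consists of the formulae in which $\neg$ does not occur. A formula has a *single negation* if $\neg$ occurs exactly once in it and is applied to an atomic proposition. By structural induction, every LTL$_+$ formula $\phi$ is *monotone*: if $\pi\models\phi$ and $\pi[p]\subseteq\pi'[p]$ for all positions $p\ge0$, then $\pi'\models\phi$.

**Definition 1.** A *probabilistic transition system* (PTS) $\mathcal S$ has countably many states and transitions, and an initial state $s_0$. Each state has a label in $2^{AP}$. Each transition has a source, a target and a positive probability, and the probabilities leaving a state add up to one.

A *search* $T$ is a finite set of transitions of a PTS. Its *states* are $s_0$ and the sources and targets of these transitions. A PTS is an *extension* of $T$ if it has initial state $s_0$ and contains the states and transitions of $T$, with the same labels, sources, targets and probabilities.

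Paths start in $s_0$ unless stated otherwise, and infinite paths are called *execution paths*. The *trace* of a path is the sequence of the labels of its states. The *cylinder* of a finite path is the set of execution paths that begin with it. We write $\mu_{\mathcal S}$ for the usual measure on execution paths, and $\mu_{\mathcal S}(\phi)$ for the measure of those whose trace satisfies $\phi$.

Every finite labelled graph whose outgoing probabilities add up to at most one at each state is a search of some PTS, as one sees by adding self loops. We therefore specify searches directly. In computational problems, probabilities are fractions written in binary and $|T|$ is the size of the description of $T$.

**Definition 2.** For an extension $\mathcal S$ of $T$, let $\mathcal B^\phi_{\mathcal S}(T)$ be the union of those cylinders of paths in $T^*$ in which every execution path satisfies $\phi$. The *progress* is
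$$\mathrm{prog}(T,\phi)=\inf\{\,\mu_{\mathcal S}(\mathcal B^\phi_{\mathcal S}(T))\mid \mathcal S\text{ is an extension of }T\,\}.$$
The search *has not found a violation* of $\phi$ if it has an extension all of whose execution paths satisfy $\phi$.

Let $\mathcal S_T$ be the extension that sends the missing probability of each state of $T$ to a fresh absorbing state with label $\emptyset$. We use the following known results.

**Theorem 3.**

(a) [13] For every extension $\mathcal S$ of $T$, we have $\mathrm{prog}(T,\phi)\le\mu_{\mathcal S}(\phi)$.

(b) [4, Section 5] If $\phi$ is in LTL$_+$ and $T$ has not found a violation of $\phi$, then $\mathrm{prog}(T,\phi)=\mu_{\mathcal S_T}(\phi)$.

(c) [5] For a finite PTS $\mathcal S$ and an LTL formula $\phi$, the value $\mu_{\mathcal S}(\phi)$ can be computed in time $2^{O(|\phi|)}\mathrm{poly}(|\mathcal S|)$. Whether it is positive can be decided in polynomial space.

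**Definition 4.** Let $\mathrm{out}(s)$ be the total probability of the transitions of $T$ with source $s$. A state $s$ of $T$ is *open* if $\mathrm{out}(s)<1$. An *exit* is a path $e\in T^*$ that ends in an open state $s$. Its *weight* $\mathrm{wt}(e)$ is the product of its transition probabilities and $1-\mathrm{out}(s)$.

A word $\sigma\in(2^{AP})^*$ is a *good prefix* of $\phi$ if $\sigma\rho\models\phi$ for all $\rho\in(2^{AP})^\omega$ [9]. An exit is *good* if its trace is a good prefix.

**Example 5.** Let $T$ have transitions of probability $\frac12$ from $s_0$ to $s_1$ and to $s_2$, and transitions of probability one from $s_1$ and from $s_2$ to $s_3$. The label of $s_1$ is $\{a\}$ and the other labels are empty. Only $s_3$ is open. There are two exits, each of weight $\frac12$. For $\lozenge a$, only the exit through $s_1$ is good.

Consider an extension $\mathcal S$ and an exit $e$. Let $L^e_{\mathcal S}$ be the set of execution paths that begin with $e$ followed by a transition outside $T$. Its measure is $\mathrm{wt}(e)$. These sets partition the execution paths outside $T^\omega$. Hence, in every extension, the execution paths in $T^\omega$ have measure
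$$\mathrm{stay}(T)=1-\sum_{e\text{ exit}}\mathrm{wt}(e).$$
This number is the polynomial time lower bound of [4, Section 6].

**Proposition 6.** If $T$ has not found a violation of the LTL formula $\phi$, then
$$\mathrm{prog}(T,\phi)=\mathrm{stay}(T)+\sum_{e\text{ good exit}}\mathrm{wt}(e).$$

**Proof.** We prove two inequalities. Let $\mathcal S$ be an extension. If the exit $e$ is good, then $L^e_{\mathcal S}\subseteq\mathcal B^\phi_{\mathcal S}(T)$. To obtain $\ge$, it remains to show that almost all execution paths in $T^\omega$ belong to $\mathcal B^\phi_{\mathcal S}(T)$.

Let $R$ be the set of states of $T$ from which an open state can be reached along $T$. Since $R$ is finite, there are $m$ and $\eta>0$ such that, from each state of $R$, a transition outside $T$ is taken within $m$ steps with probability at least $\eta$. Hence, almost every execution path in $T^\omega$ has a prefix that ends outside $R$. The cylinder of such a prefix is contained in $T^\omega$. The execution paths in $T^\omega$ and their traces are the same in all extensions. Since no violation has been found, they all satisfy $\phi$. So the cylinder is contained in $\mathcal B^\phi_{\mathcal S}(T)$.

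For $\le$, take an extension $\mathcal S$ with one fresh state for each label, in which every open or fresh state has a transition to every fresh state. If the exit $e$ is not good, then its cylinder contains a path that violates $\phi$. The same then holds for every prefix of $e$. These are the only prefixes in $T^*$ of the paths in $L^e_{\mathcal S}$. Hence, $L^e_{\mathcal S}$ is disjoint from $\mathcal B^\phi_{\mathcal S}(T)$. $\square$

To test whether a prefix is good, finitely many continuations suffice. This follows from the standard tableau construction for LTL.

**Proposition 7.** In time $2^{O(|\phi|)}$ one can compute a set $W_\phi$ of at most $2^{k(\phi)}$ ultimately periodic words with the following property. Each $\rho\in(2^{AP})^\omega$ has a representative $[\rho]\in W_\phi$ such that, for all nonempty finite words $\sigma$,
$$\sigma\rho\models\phi\quad\text{iff}\quad\sigma[\rho]\models\phi.$$

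**Proof.** The *type* of $\rho$ has one bit for each temporal subformula. For $\bigcirc\psi$ the bit records whether $\rho\models\psi$. For an until or release formula it records whether $\rho$ satisfies that formula. By the expansion laws of $\mathcal U$ and $\mathcal R$, a label $A$ and the type of $\rho$ determine which subformulae $A\rho$ satisfies, and hence the type of $A\rho$. By induction on $|\sigma|$, the truth of $\phi$ on $\sigma\rho$ depends only on $\sigma$ and the type of $\rho$.

Having a given type is expressed by a formula with $O(|\phi|)$ distinct subformulae. In time exponential in that number, one can decide its satisfiability and find an ultimately periodic model [12]. We put one word of each satisfiable type in $W_\phi$, and let $[\rho]$ be the one with the type of $\rho$. $\square$

We obtain an algorithm for all of LTL, at the price of a second exponential.

**Proposition 8.** If $T$ has not found a violation of the LTL formula $\phi$, then $\mathrm{prog}(T,\phi)$ is rational and can be computed in time $2^{O(2^{k(\phi)}+|\phi|)}\mathrm{poly}(|T|)$. Whether it is positive can be decided in exponential space.

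**Proof.** For nonempty $\sigma$, let $W(\sigma)=\{\rho\in W_\phi\mid\sigma\rho\models\phi\}$. Then $\sigma$ is good iff $W(\sigma)=W_\phi$, and
$$W(\sigma A)=\{\rho\in W_\phi\mid [A\rho]\in W(\sigma)\}.$$
So a deterministic automaton with $O(2^{2^{k(\phi)}})$ states recognizes the nonempty good prefixes. The sum in Proposition 6 is a reachability probability in the product of $\mathcal S_T$ and this automaton. It can be computed in time polynomial in that product [1, Section 10.1.1].

To decide positivity, we test whether $\mathrm{stay}(T)>0$ and otherwise guess a good exit one transition at a time, storing only its last state and the current subset of $W_\phi$. Savitch's theorem removes the nondeterminism. $\square$

## 3 Finite Words and the Positive Fragment

Our reductions describe exits by formulae on finite words, in which negation may be used freely. In this section, we translate these formulae into LTL$_+$. The translation is a variant of the usual embedding of LTL on finite traces into LTL [6].

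Let $\Lambda$ be a finite alphabet. We use a set of letters as an abbreviation for the disjunction of its elements. A *word formula* is built from true, the letters of $\Lambda$ and *parameters* $q_0,\dots,q_{n-1}$ by means of $\neg$, $\wedge$, $\bigcirc$ and $\mathcal U$. The other connectives are the usual abbreviations.

A word formula is interpreted at the positions of a word $u\in\Lambda^+$, given some $z\in\{0,1\}^n$. A letter holds where it occurs. The parameter $q_i$ holds everywhere if $z_i=1$ and nowhere otherwise. The formula $\bigcirc\alpha$ fails at the last position, and $\alpha\,\mathcal U\,\beta$ requires a position of $u$ at which $\beta$ holds. We write $u,z\models\theta$ if $\theta$ holds at position $0$.

From now on, the letters of $\Lambda$ are atomic propositions, and $a$, $c$, $d$, $g$ and $r$ are five further ones. The proposition $c$ marks the end of the finite word.

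**Definition 9.** Let LTL$_+$ formulae $\chi_i^0$ and $\chi_i^1$ be given for $0\le i<n$. The LTL$_+$ formulae $\theta^+$ and $\theta^-$ are defined as follows.

| $\theta$ | $\theta^+$ | $\theta^-$ |
|---|---|---|
| true | true | false |
| $x\in\Lambda$ | $x$ | $\Lambda\setminus\{x\}$ |
| $q_i$ | $\chi_i^1$ | $\chi_i^0$ |
| $\neg\alpha$ | $\alpha^-$ | $\alpha^+$ |
| $\alpha\wedge\beta$ | $\alpha^+\wedge\beta^+$ | $\alpha^-\vee\beta^-$ |
| $\bigcirc\alpha$ | $\bigcirc(\Lambda\wedge\alpha^+)$ | $\bigcirc(c\vee\alpha^-)$ |
| $\alpha\,\mathcal U\,\beta$ | $\alpha^+\,\mathcal U\,(\Lambda\wedge\beta^+)$ | $(\alpha^-\vee\bigcirc c)\,\mathcal R\,\beta^-$ |

The length of $\theta^+$ is polynomial in $|\theta|$, $|\Lambda|$ and the lengths of the $\chi_i^b$. Apart from those of the $\chi_i^b$, it has at most $2k(\theta)+1$ temporal subformulae.

**Proposition 10.** Let $u\in\Lambda^+$, $z\in\{0,1\}^n$ and $\pi\in(2^{AP})^\omega$. Assume that

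- $\pi[p]\cap(\Lambda\cup\{c\})=\{u[p]\}$ for all $p<|u|$,
- $c\in\pi[|u|]$, and $\pi[p]\cap\Lambda=\emptyset$ for all $p\ge|u|$, and
- at each position $p<|u|$ of $\pi$, the formula $\chi_i^b$ holds iff $z_i=b$.

Then $\pi\models\theta^+$ iff $u,z\models\theta$.

**Proof.** We show by structural induction that, at each position $p<|u|$, the formula $\theta^+$ holds in $\pi$ iff $\theta$ holds in $u$, and $\theta^-$ holds in $\pi$ iff $\theta$ fails in $u$. The atomic and Boolean cases are immediate.

- Let $\theta=\bigcirc\alpha$. Position $p+1$ satisfies $\Lambda$ iff $p+1<|u|$, and it satisfies $c$ iff $p+1=|u|$. Both claims follow by induction.
- Let $\theta=\alpha\,\mathcal U\,\beta$. In $\theta^+$, the conjunct $\Lambda$ forces the witness to be a position of $u$, so the first claim follows by induction. Let $p'\ge p$ be the first position at which $\alpha$ fails or $u$ ends. Then $\theta$ fails at $p$ iff $\beta$ fails at all of $p,\dots,p'$. By induction, $p'$ is also the first position from $p$ on that satisfies $\alpha^-\vee\bigcirc c$. This gives the second claim. $\square$

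In Sections 4 and 5, the states of the searches that we construct are elements of $\Lambda\cup\{c,d,g\}$, and the state $x$ has label $\{r,x\}$. We write a path as its sequence of states $v$, and denote its trace by $\hat v$. Adding self loops to the open states gives an extension in which $r$ always holds. Hence, such a search has not found a violation of any formula of the form $\square r\vee\psi$.

## 4 A Single Negation

For an LTL$_+$ formula, $\emptyset^\omega$ is a worst continuation of every prefix. The algorithm of [4] rests on this fact. We use one negation to create $2^n$ competing continuations, one for each value of the parameters.

Let $\theta$ be a word formula with $n\ge1$ parameters. We call $u$ a *universal model* of $\theta$ if $u,z\models\theta$ for all $z\in\{0,1\}^n$. Form $\theta^+$ with
$$\chi_i^b=\lozenge(d\wedge\bigcirc^{2i+b+1}a),$$
and define
$$\begin{aligned}
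\mathit{tail}&=\Lambda\,\mathcal U\,(c\wedge\bigcirc^{2n}d),\\
\mathit{miss}&=\lozenge\bigl(c\wedge(g\,\mathcal R\,\bigcirc^{2n+1}\neg a)\bigr),\\
\phi_\theta&=\square r\vee\bigl(\mathit{tail}\wedge(\mathit{miss}\vee\theta^+)\bigr).
\end{aligned}$$
The formula $\phi_\theta$ has a single negation.

**Proposition 11.** Let $v=u(cg)^jd$ with $u\in\Lambda^+$ and $j\ge1$. Then $\hat v$ is a good prefix of $\phi_\theta$ iff $j=n$ and $u$ is a universal model of $\theta$.

**Proof.** For $z\in\{0,1\}^n$, let $\rho_z$ have label $\{a\}$ at the positions $2i+z_i$, for $0\le i<n$, and label $\emptyset$ elsewhere. On $\hat v\rho_z$, the formula $\square r$ fails, and $\mathit{tail}$ holds iff $j=n$.

Suppose that $j=n$, and number the pairs $cg$ from $0$ to $n-1$. In a word $\hat v\rho$, moving $2n+1$ steps from the two positions of pair $i$ leads to $\rho[2i]$ and $\rho[2i+1]$. Hence,
$$g\,\mathcal R\,\bigcirc^{2n+1}\neg a\text{ holds at the }c\text{ of pair }i\quad\text{iff}\quad a\notin\rho[2i]\cup\rho[2i+1].\tag{1}$$
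Therefore, $\mathit{miss}$ fails on $\hat v\rho_z$. Furthermore, at the positions of $u$ in $\hat v\rho_z$, the formula $\chi_i^b$ holds iff $z_i=b$. By Proposition 10,
$$\hat v\rho_z\models\phi_\theta\quad\text{iff}\quad\hat v\rho_z\models\theta^+\quad\text{iff}\quad u,z\models\theta.\tag{2}$$
This proves the implication from left to right.

Conversely, let $j=n$, let $u$ be a universal model, and let $\rho$ be arbitrary. Then $\hat v\rho\models\mathit{tail}$. We distinguish two cases.

- If $a\notin\rho[2i]\cup\rho[2i+1]$ for some $i<n$, then $\hat v\rho\models\mathit{miss}$ by (1).
- Otherwise, there is a $z$ with $\rho_z[p]\subseteq\rho[p]$ for all $p$. By (2), $\hat v\rho_z\models\theta^+$. Since $\theta^+$ is monotone, $\hat v\rho\models\theta^+$. $\square$

Next, we define two searches $T_\Lambda$ and $T'_\Lambda$. Both have the states $\Lambda\cup\{c,d,g\}$ and start in a designated letter $\#\in\Lambda$. In both, each letter of $\Lambda$ moves to each state of $\Lambda\cup\{c\}$ with probability $1/(|\Lambda|+1)$.

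- In $T_\Lambda$, the state $c$ moves to $g$ with probability one, and $g$ moves to each of $c$ and $d$ with probability $\frac12$. No transition leaves $d$.
- In $T'_\Lambda$, each of $c$, $d$ and $g$ moves to each of $c$, $d$ and $g$ with probability $\frac13$.

The second search serves to trade the negation for violations. Let $\phi'_\theta$ be the LTL$_+$ formula $\theta^+$ formed with
$$\chi_i^1=\square\lozenge(c\wedge\bigcirc^{i+1}g),\qquad\chi_i^0=\lozenge\square\bigl(d\vee g\vee\bigcirc^{i+1}(c\vee d)\bigr).$$
Let $P(\theta)$ be the sum of $(|\Lambda|+1)^{-|u|}$ over all universal models $u$ of $\theta$ that begin with $\#$.

**Proposition 12.** We have $\mathrm{prog}(T_\Lambda,\phi_\theta)=2^{-n}P(\theta)$ and $\mathrm{prog}(T'_\Lambda,\phi'_\theta)=P(\theta)$.

**Proof.** The search $T_\Lambda$ has not found a violation of $\phi_\theta$. Its exits are the paths $u(cg)^jd$ with $u\in\#\Lambda^*$ and $j\ge1$. Their weights are $(|\Lambda|+1)^{-|u|}2^{-j}$, and $\mathrm{stay}(T_\Lambda)=0$. The first equality follows from Propositions 6 and 11.

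The search $T'_\Lambda$ has no open state, so all its extensions have the same execution paths. Almost all of these begin with $uc$ for some $u\in\#\Lambda^*$. On such a path, the truth of $\chi_i^b$ does not depend on the position, and it holds for exactly one value $b=z_i$. By Proposition 10, the path satisfies $\phi'_\theta$ iff $u,z\models\theta$.

A finite path that has reached $c$ can be continued so as to produce any $z$. It suffices to repeat $c\,y_0\dots y_{n-1}$ forever, where $y_i=g$ if $z_i=1$ and $y_i=d$ otherwise. Hence, the cylinder of $uc$ is contained in $\mathcal B^{\phi'_\theta}_{\mathcal S}(T'_\Lambda)$ if $u$ is a universal model, and is disjoint from that set otherwise. $\square$

It remains to show that universal models can describe long computations. Here we follow a known idea: the end of a word selects an address, and the formula checks only that address (compare [2, 8, 9]).

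We run a deterministic one-tape Turing machine $M$ on a tape of $N-1$ cells, where $N=2^n$. A head that tries to leave the tape stays in place, and the attempt is recorded in the control state. Let $\Gamma$ consist of the tape symbols, including the blank $\sqcup$, the pairs of a control state and a tape symbol, and the separator $\#$. We write the run as
$$\gamma_0\gamma_1\gamma_2\ldots=\#C_0\#C_1\#\ldots\in\Gamma^\omega,$$
where the $C_t$ are the successive configurations and a halting configuration is repeated forever. There is a function $f:\Gamma^3\to\Gamma$, depending only on $M$, such that
$$\gamma_{j+N+1}=f(\gamma_j,\gamma_{j+1},\gamma_{j+2})\quad\text{for all }j\ge0.\tag{3}$$
Let $\Lambda$ be the disjoint union of $\Gamma$ and $B=\{0,1\}$. The *code* of $\gamma_0\dots\gamma_m$ is the word $\gamma_0b_0\dots\gamma_mb_m$, where $b_j\in B^n$ is $j\bmod N$ in binary, least significant bit first. We call $\gamma_jb_j$ a *block* and $b_j$ its *address*.

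**Proposition 13.** Fix $M$. Given an input $w$ and $n\ge2$ with $|w|<2^n$, one can construct a word formula $\theta$ with $n$ parameters in time polynomial in $|w|$ and $n$, such that the following holds. The universal models of $\theta$ are the codes of those prefixes $\gamma_0\dots\gamma_m$ of the run on $w$ that satisfy $m\ge N$ and contain an accepting control state. If $w$ is empty, then $k(\theta)=O(n)$.

**Proof.** Let $l=\max(1,|w|)$, so that $C_0$ is $\gamma_1\dots\gamma_l$ followed by blanks. Let $F\subseteq\Gamma$ be the set of symbols with an accepting control state. We write $\oplus$ for exclusive or, and abbreviate
$$Y=\bigcirc^{n+1},\qquad\mathit{zero}=\bigwedge_{i=1}^n\bigcirc^i0,\qquad\mathit{at}=\Gamma\wedge\bigwedge_{i=0}^{n-1}(q_i\leftrightarrow\bigcirc^{i+1}1).$$
The formula $\theta$ is the conjunction of
$$\#\wedge\square\Bigl(\Gamma\to\bigl(\neg YB\wedge\bigwedge_{i=1}^n\bigcirc^iB\bigr)\Bigr),\tag{4}$$
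$$\mathit{zero}\wedge\square\Bigl((\Gamma\wedge Y\Gamma)\to\bigwedge_{i=1}^n\bigl(Y{\bigcirc^i}1\leftrightarrow(\bigcirc^i1\oplus\bigwedge_{1\le h<i}\bigcirc^h1)\bigr)\Bigr),\tag{5}$$
$$\bigwedge_{j=1}^lY^j\gamma_j\;\wedge\;Y^{l+1}\bigl((B\vee(\sqcup\wedge\neg\mathit{zero}))\,\mathcal U\,(\#\wedge\mathit{zero})\bigr),\tag{6}$$
$$\bigwedge_{x,x',x''\in\Gamma}\square\Bigl((\mathit{at}\wedge x\wedge Yx'\wedge Y^2x'')\to\neg{\bigcirc}\bigl(\neg\mathit{at}\;\mathcal U\,(\mathit{at}\wedge Y\neg f(x,x',x''))\bigr)\Bigr),\tag{7}$$
and $\lozenge F$.

Formula (4) says that the word is a sequence of blocks and begins with $\#$. Given this, (5) says that block $j$ has address $j\bmod N$. Given both, (6) says that the blocks $1,\dots,N$ exist and carry the symbols of $C_0\#$.

Only (7) mentions the parameters. For a given $z$, the formula $\mathit{at}$ holds at the first positions of the blocks with address $z$. So (7) says that the symbols of the word obey (3) for every $j$ with address $z$ such that block $j+N+1$ exists. It holds for all $z$ iff the symbols obey (3) throughout. Since the first $N+1$ symbols and (3) determine the run, the universal models are as claimed.

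Finally, let $w$ be empty. Apart from a number of exceptions that depends only on $M$, the temporal subformulae have the form $\bigcirc^j\alpha$, where $j\le2n+2$ and $\alpha$ ranges over a set whose size depends only on $M$. Hence, $k(\theta)=O(n)$. $\square$

Combining these propositions, we obtain our first main result.

**Theorem 14.** There are fixed searches $T$ and $T'$ with the following properties.

(a) For formulae $\phi$ with a single negation of which $T$ has not found a violation, deciding whether $\mathrm{prog}(T,\phi)>0$ is EXPSPACE-complete.

(b) For LTL$_+$ formulae $\phi$, with no assumption about violations, deciding whether $\mathrm{prog}(T',\phi)>0$ is EXPSPACE-hard.

(c) In both settings, for each $n\ge2$ there is a formula of length polynomial in $n$, with $O(n)$ temporal subformulae, whose progress is a rational number strictly between $0$ and $2^{-2^{2^n}}$.

**Proof.** Fix a machine $M$ that behaves as follows. On nonempty inputs $w$, it decides an EXPSPACE-complete language using fewer than $2^{p(|w|)}$ cells, where $p$ is a polynomial with $p(|w|)>|w|$. On the empty input, it uses its entire tape as a binary counter, which it increments from zero until it overflows, and then accepts. Let $T=T_\Lambda$ and $T'=T'_\Lambda$ for the alphabet $\Lambda$ of $M$.

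For nonempty $w$, take $n=p(|w|)$ and the formula $\theta$ of Proposition 13. Then $M$ accepts $w$ iff $P(\theta)>0$. Proposition 12 gives hardness in (a) and (b). Membership in (a) follows from Proposition 8.

For (c), take the empty input. The machine accepts after at least $2^{N-1}$ steps. Hence, $\theta$ has universal models, and each has length greater than $N2^{N-1}\ge2^N$. There is at most one of each length, and $|\Lambda|+1\ge4$. Therefore,
$$0<P(\theta)\le\sum_{m>2^N}4^{-m}<2^{-2^N}.$$
By Propositions 8 and 12, $P(\theta)$ is rational. The formulae $\phi_\theta$ and $\phi'_\theta$ have polynomial length and $O(n)$ temporal subformulae, so Proposition 12 completes the proof. $\square$

A fraction as in (c) has a denominator of more than $2^{2^n}$ bits. The second exponential in Proposition 8 is therefore necessary, without any assumption from complexity theory.

**Corollary 15.** In either setting of Theorem 14, an algorithm that outputs the progress as a fraction in binary needs time $2^{2^{\Omega(k(\phi))}}$ on a family of formulae of length polynomial in $k(\phi)$.

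## 5 Bounding Progress in Polynomial Time

We return to LTL$_+$ and to searches without violations. We first show that progress is hard to approximate. Then we determine when the bound $\mathrm{stay}(T)$ is exact.

A reduction that waits for the search to spell out one particular computation, as above, yields only a tiny progress. To get progress close to one, almost every exit has to be a witness. We achieve this with letters that occur on widely separated time scales.

Let $Q_1x_1\dots Q_nx_n\,\beta$ be a quantified Boolean formula, where $\beta$ is quantifier free and $n\ge1$. Deciding the truth of such formulae is PSPACE-complete [11]. For $0\le i\le n$, let
$$\Psi_i=Q_{i+1}x_{i+1}\dots Q_nx_n\,\beta.$$
Let $\Lambda=\{\ell_0,\dots,\ell_n\}$ and $\Lambda_i=\{\ell_j\mid i\le j\le n\}$. The *$i$-segment after* a position is the longest word over $\Lambda_i$ that immediately follows it. For $1\le i\le n$, we define word formulae without parameters by
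$$\langle i\rangle\alpha=\bigcirc\bigl(\Lambda_i\,\mathcal U\,(\ell_i\wedge\alpha)\bigr),\qquad[i]\alpha=\neg\bigl(\Lambda_i\,\mathcal U\,(\ell_i\wedge\neg\alpha)\bigr),\qquad\xi_i=\neg\langle i\rangle\text{true}.$$
The formula $\langle i\rangle\alpha$ holds at $p$ iff $\alpha$ holds at some occurrence of $\ell_i$ in the $i$-segment after $p$. At an occurrence of $\ell_i$, the formula $[i]\alpha$ says that $\alpha$ holds there and at all occurrences of $\ell_i$ in the $i$-segment after it.

Let $p'$ be an occurrence of $\ell_i$ in the $i$-segment after $p$. We use two facts.

- (A) The formula $\xi_i$ holds at $p'$ iff $p'$ is the last occurrence of $\ell_i$ in that segment.
- (B) For $1\le j<i$, the formula $\xi_j$ has the same value at $p$ and $p'$. Indeed, the $j$-segment after $p$ is a word over $\Lambda_i$ followed by the $j$-segment after $p'$.

Let $\theta_n$ be $\beta$ with each $x_i$ replaced by $\xi_i$, and let
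$$\theta_{i-1}=\begin{cases}\langle i\rangle\theta_i&\text{if }Q_i=\exists,\\ \langle i\rangle(\neg\xi_i\wedge[i]\theta_i)&\text{if }Q_i=\forall.\end{cases}$$
Since $\theta_i$ is used only once in $\theta_{i-1}$, the formula $\theta_0$ has polynomial length. We say that $\Psi_i$ is *true at* $p$ if it is true when $x_1,\dots,x_i$ take the values of $\xi_1,\dots,\xi_i$ at $p$.

**Proposition 16.** If $\theta_i$ holds at $p$, then $\Psi_i$ is true at $p$.

**Proof.** We use downward induction on $i$. The case $i=n$ is immediate. Suppose that $\theta_{i-1}$ holds at $p$, and let $p'$ be the occurrence of $\ell_i$ that witnesses this.

If $Q_i=\exists$, then $\Psi_i$ is true at $p'$. By (B), $\Psi_{i-1}$ is true at $p$.

If $Q_i=\forall$, then $\theta_i$ holds both at $p'$ and at the last occurrence $p''$ of $\ell_i$ in the segment. So $\Psi_i$ is true at both. The formula $\xi_i$ fails at $p'$, and it holds at $p''$ by (A). By (B), $\Psi_{i-1}$ is true at $p$. $\square$

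The converse needs the word to offer both values of each variable.

**Definition 17.** The empty word is *$n$-complete*. For $1\le i\le n$, write a word over $\Lambda_i$ as $v_0\ell_iv_1\dots\ell_iv_m$ with all $v_j\in\Lambda_{i+1}^*$. It is *$(i-1)$-complete* if $m\ge2$ and both $v_{m-1}$ and $v_m$ are $i$-complete.

**Proposition 18.** If the $(i+1)$-segment after $p$ is $i$-complete and $\Psi_i$ is true at $p$, then $\theta_i$ holds at $p$.

**Proof.** Again we use downward induction, and the case $i=n$ is immediate. Suppose that the $i$-segment after $p$ is $(i-1)$-complete and that $\Psi_{i-1}$ is true at $p$. Let $p'<p''$ be the last two occurrences of $\ell_i$ in this segment. The $(i+1)$-segments after them are $v_{m-1}$ and $v_m$, which are $i$-complete. By (A) and (B), these positions extend the assignment to $x_1,\dots,x_{i-1}$ at $p$ by $x_i=0$ and by $x_i=1$, respectively.

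If $Q_i=\exists$, then by induction $\theta_i$ holds at one of the two positions. If $Q_i=\forall$, then it holds at both, so $\neg\xi_i\wedge[i]\theta_i$ holds at $p'$. In either case, $\theta_{i-1}$ holds at $p$. $\square$

Let $\delta=2^{-2n-1}$ and $Z=\sum_{j=0}^n\delta^{n-j}$. Draw letters independently, choosing $\ell_j$ with probability $\delta^{n-j}/Z$. A *random $i$-segment* is the word drawn before the first letter outside $\Lambda_i$.

**Proposition 19.** A random $1$-segment is $0$-complete with probability at least $1-2^{-n}$.

**Proof.** Let $\varepsilon_i$ be the probability that a random $(i+1)$-segment is not $i$-complete. Then $\varepsilon_n=0$.

A random $i$-segment arises by repeatedly drawing a random $(i+1)$-segment and the letter that ends it, until that letter differs from $\ell_i$. All these segments and ending letters are independent. An ending letter differs from $\ell_i$ with probability
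$$\frac{\delta+\dots+\delta^i}{1+\delta+\dots+\delta^i}\le\delta.$$
In the notation of Definition 17, we thus have $m<2$ with probability at most $2\delta$. Given any value $m\ge2$, the words $v_{m-1}$ and $v_m$ are random $(i+1)$-segments. Hence, $\varepsilon_{i-1}\le2\delta+2\varepsilon_i$. It follows that $\varepsilon_0\le2\delta(2^n-1)<2^{-n}$. $\square$

**Theorem 20.** Given $n$ in unary, an LTL$_+$ formula $\phi$ and a search $T$ that has not found a violation of $\phi$, it is PSPACE-hard to distinguish
$$\mathrm{prog}(T,\phi)=0\qquad\text{from}\qquad\mathrm{prog}(T,\phi)\ge1-2^{-n}.$$
For such $\phi$ and $T$, deciding whether the progress is positive is PSPACE-complete.

**Proof.** Let $T$ have the states $\Lambda\cup\{c\}$ and start in $\ell_0$. Each state of $\Lambda$ moves to $\ell_j$ with probability $\delta^{n-j}/Z$, for $1\le j\le n$, and to $c$ with probability $\delta^n/Z$. No transition leaves $c$. Let $\phi=\square r\vee\theta_0^+$. Both can be constructed in polynomial time, $T$ has not found a violation of $\phi$, and $\mathrm{stay}(T)=0$.

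The exits are the paths $uc$ with $u=\ell_0v$ and $v\in\Lambda_1^*$. The weight of such an exit is the probability that a random $1$-segment equals $v$. Furthermore,
$$\begin{aligned}
uc\text{ is good}\quad&\text{iff}\quad\widehat{uc}\,\emptyset^\omega\models\phi&&[\phi\text{ is monotone}]\\
&\text{iff}\quad\widehat{uc}\,\emptyset^\omega\models\theta_0^+&&[\square r\text{ fails}]\\
&\text{iff}\quad u\models\theta_0&&[\text{Proposition 10}].
\end{aligned}$$
By Proposition 6, the progress is the probability that $\ell_0v\models\theta_0$ for a random $1$-segment $v$. If $\Psi_0$ is false, this is zero by Proposition 16. If $\Psi_0$ is true, it is at least $1-2^{-n}$ by Propositions 18 and 19. Membership in PSPACE follows from Theorem 3(b) and (c). $\square$

It is shown in [4] that $\mathrm{stay}(T)$ can be zero when the progress is one. Since dummy quantifiers make $n$ as large as we like, every efficient bound has nearly the same defect.

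**Corollary 21.** Let $\varepsilon>0$, and consider LTL$_+$ formulae and searches without violations. Unless P = PSPACE, no lower bound of the progress that is computable in polynomial time is positive on all instances with progress at least $1-\varepsilon$.

We say that the bound is *tight* for $\phi$ if $\mathrm{stay}(T)=\mathrm{prog}(T,\phi)$ for every search $T$ that has not found a violation of $\phi$.

**Theorem 22.** The bound is tight for an LTL formula $\phi$ iff $\phi$ has no good prefix. For LTL$_+$, this can be decided in linear time.

**Proof.** If $\phi$ has no good prefix, then the bound is tight by Proposition 6. Otherwise, $\phi$ has a good prefix $\sigma$ of length at least two. Let $T$ be a simple path with trace $\sigma$ whose transitions have probability one. It has found no violation, its progress is one, and $\mathrm{stay}(T)=0$.

For $\psi$ in LTL$_+$, let $E(\psi)$ state that $\emptyset^\omega\models\psi$. Let $G(\psi)$ state that $A^m\emptyset^\omega\models\psi$ for some $m$, where $A$ is the label $AP$. By monotonicity, the latter then holds for all larger $m$, and $\psi$ has a good prefix iff $G(\psi)$.

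Both $E$ and $G$ commute with the Boolean constants, $\wedge$ and $\vee$, and are unchanged by $\bigcirc$. For an atomic proposition, $E$ is false and $G$ is true. By monotonicity, an LTL$_+$ formula that holds at some position of $A^m\emptyset^\omega$ holds at all earlier positions. Hence,
$$\begin{aligned}
E(\psi_1\,\mathcal U\,\psi_2)&=E(\psi_2),&G(\psi_1\,\mathcal U\,\psi_2)&=G(\psi_2),\\
E(\psi_1\,\mathcal R\,\psi_2)&=E(\psi_2),&G(\psi_1\,\mathcal R\,\psi_2)&=E(\psi_2)\vee(G(\psi_1)\wedge G(\psi_2)).
\end{aligned}$$
The last equality uses $\psi_1\,\mathcal R\,\psi_2\equiv\square\psi_2\vee(\psi_2\,\mathcal U\,(\psi_1\wedge\psi_2))$. So one pass over $\phi$ computes $G(\phi)$. $\square$

For instance, the bound is tight for $\square\lozenge a$, $\lozenge\square a$ and $\square(a\,\mathcal U\,b)$, but not for $a\,\mathcal U\,b$.

## 6 An Algorithm to Compute the Optimal Bound

Progress is useful because it bounds the probability of $\phi$ from below. One might expect a better bound to be harder still to compute. In this section, we show that the best bound is easier.

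**Definition 23.** The *guarantee* of the search $T$ for $\phi$ is
$$\mathrm{guar}(T,\phi)=\inf\{\,\mu_{\mathcal S}(\phi)\mid\mathcal S\text{ is an extension of }T\,\}.$$

Any extension may be the system under verification. Hence, no larger lower bound can be inferred from $T$. By Theorem 3(a), $\mathrm{prog}(T,\phi)\le\mathrm{guar}(T,\phi)$.

Let $\mathrm{stay}(T,\phi)$ be the measure of the execution paths in $T^\omega$ that satisfy $\phi$. It is the same in all extensions. For an open state $s$ and $\rho\in W_\phi$, let $w(s,\rho)$ be the total weight of the exits that end in $s$ and whose trace $\sigma$ satisfies $\sigma\rho\models\phi$.

**Proposition 24.** For every search $T$ and LTL formula $\phi$,
$$\mathrm{guar}(T,\phi)=\mathrm{stay}(T,\phi)+\sum_{s\text{ open}}\;\min_{\rho\in W_\phi}w(s,\rho).$$
The infimum in Definition 23 is attained by a finite extension.

**Proof.** Let $\mathcal S$ be an extension and $s$ an open state. Start a random path in $s$, conditioned on its first transition being outside $T$. Let $\nu_s(\rho)$ be the probability that its trace from the second state on has representative $\rho$. By the Markov property, this is the distribution of the representative of the continuation after every exit that ends in $s$. That remains so if the continuation returns to states of $T$. By Proposition 7,
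$$\mu_{\mathcal S}(\phi)=\mathrm{stay}(T,\phi)+\sum_{s\text{ open}}\;\sum_{\rho\in W_\phi}\nu_s(\rho)\,w(s,\rho).\tag{8}$$
This gives $\ge$.

Conversely, choose $\rho_s\in W_\phi$ for each open state $s$. Send the missing probability of $s$ to a fresh deterministic lasso with trace $\rho_s$. In this finite extension, $\nu_s(\rho_s)=1$. Choosing each $\rho_s$ to minimize $w(s,\cdot)$ gives equality. $\square$

Comparing Propositions 6 and 24 shows where the two measures differ. Progress lets each exit have its own worst continuation. In an actual system, all exits that end in the same state have the same distribution of continuations.

**Theorem 25.** For every search $T$ and LTL formula $\phi$, the guarantee can be computed in time $2^{O(|\phi|)}\mathrm{poly}(|T|)$. If $\phi$ is in LTL$_+$ and $T$ has not found a violation of $\phi$, then $\mathrm{guar}(T,\phi)=\mathrm{prog}(T,\phi)$.

**Proof.** Start with an arbitrary choice of the words $\rho_s$. For each open state $s$ in turn, try all words of $W_\phi$ as $\rho_s$, compute the probability of $\phi$ in the resulting finite extension by Theorem 3(c), and keep a word that minimizes it. By (8), the choices for different states contribute separate summands. So the final choice is optimal. We evaluate at most $2^{k(\phi)}$ extensions per open state, each of size $2^{O(|\phi|)}\mathrm{poly}(|T|)$.

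If $\phi$ is in LTL$_+$, then $[\emptyset^\omega]$ minimizes each $w(s,\cdot)$ by monotonicity. By (8), $\mathrm{guar}(T,\phi)=\mu_{\mathcal S_T}(\phi)$. Now apply Theorem 3(b). $\square$

Both measures yield an upper bound on the probability of a violation. Next, we determine how far apart these bounds can be.

**Theorem 26.** If $T$ has not found a violation of the LTL formula $\phi$, then
$$1-\mathrm{guar}(T,\phi)\;\le\;1-\mathrm{prog}(T,\phi)\;\le\;2^{k(\phi)}\bigl(1-\mathrm{guar}(T,\phi)\bigr).$$

**Proof.** We noted the first inequality above. Let $\bar w(s,\rho)$ be the total weight of the exits that end in $s$ and whose trace $\sigma$ satisfies $\sigma\rho\not\models\phi$. Since no violation has been found, $\mathrm{stay}(T,\phi)=\mathrm{stay}(T)$. Therefore,
$$\begin{aligned}
1-\mathrm{prog}(T,\phi)&=\sum_{e\text{ exit, not good}}\mathrm{wt}(e)&&[\text{Proposition 6}]\\
&\le\sum_{s\text{ open}}\;\sum_{\rho\in W_\phi}\bar w(s,\rho)&&[\text{Proposition 7}]\\
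&\le2^{k(\phi)}\sum_{s\text{ open}}\;\max_{\rho\in W_\phi}\bar w(s,\rho)&&[\,|W_\phi|\le2^{k(\phi)}]\\
&=2^{k(\phi)}\bigl(1-\mathrm{guar}(T,\phi)\bigr)&&[\text{Proposition 24}].\qquad\square
\end{aligned}$$

The factor is optimal up to a multiplicative constant, as the next example shows.

**Example 27.** Let $n\ge1$ and
$$\phi=\bigcirc\neg\bigwedge_{i=1}^n(a_i\leftrightarrow\lozenge b_i),$$
so that $k(\phi)=n+1$. The search moves from $s_0$ uniformly to one of $2^n-1$ states, labelled with the nonempty subsets of $\{a_1,\dots,a_n\}$. Each of these moves with probability one to a state $s$, which no transition leaves. The labels of $s_0$ and $s$ are empty.

Adding a self loop at $s$ shows that no violation has been found. A continuation violates $\phi$ after the exit through the state with label $A$ iff the indices of the $b_i$ that occur in it are exactly those of the $a_i$ in $A$. Hence, no exit is good, and each continuation is violating for at most one exit. So the progress is $0$, whereas the guarantee is $1-1/(2^n-1)$. The two bounds on the probability of a violation differ by the factor $2^{k(\phi)-1}-1$.

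## 7 Safety and Violations

A formula $\phi$ expresses a *safety property* if every word that violates $\phi$ begins with a good prefix of $\neg\phi$. In [4, Section 3], it is conjectured that $\mathrm{prog}(T,\neg\phi)>0$ whenever $T$ has found a violation of a safety property $\phi$, and this is proved for invariants. The conjecture fails as soon as two paths of the search meet.

**Example 28.** Consider the search $T$ of Example 5 and the formula $\phi=\bigcirc a\leftrightarrow\bigcirc^3a$. Its truth depends only on the first four labels, so it expresses a safety property.

In any extension, choose an infinite path from $s_3$ and prefix it with each of the two exits. The resulting traces agree on $a$ at position $3$ and disagree on it at position $1$. So one of them violates $\phi$. Hence, $T$ has found a violation of $\phi$.

Now take an extension $\mathcal S$ in which $s_3$ has one successor that satisfies $a$ and one that does not. Every path in $T^*$ can be continued so as to satisfy $\phi$. Hence, $\mathcal B^{\neg\phi}_{\mathcal S}(T)$ is empty and $\mathrm{prog}(T,\neg\phi)=0$.

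In this example, $\mathrm{guar}(T,\neg\phi)=\frac12$. With the guarantee in place of the progress, the conjecture holds for LTL.

**Proposition 29.** Let the LTL formula $\phi$ express a safety property. Then $T$ has found a violation of $\phi$ iff $\mathrm{guar}(T,\neg\phi)>0$.

**Proof.** If the guarantee is positive, then every extension has an execution path that violates $\phi$. Conversely, assume that $T$ has found a violation. By Proposition 24, some extension $\mathcal S$ satisfies $\mu_{\mathcal S}(\neg\phi)=\mathrm{guar}(T,\neg\phi)$. It has an execution path that violates $\phi$. By safety, this path has a finite prefix whose entire cylinder violates $\phi$. That cylinder has positive measure. $\square$

## 8 Conclusion

The progress measure is due to Zhang and Van Breugel [13], and the questions treated here are due to Cormie-Bowins and Van Breugel [4]. The closest other work concerns good and bad prefixes. Kupferman and M. Vardi [9] showed that automata for these prefixes may need doubly exponentially many states. Kupferman and G. Vardi [8] proved that the existence of a bad prefix is EXPSPACE-complete for LTL, and studied the length of such prefixes and prefixes relative to a system. Faran and Kupferman [7] studied the probability that a random violating word has a bad prefix. Bansal et al. [2] proved a related EXPSPACE bound for LTL on finite traces.

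These lower bounds use negation freely. In view of [8], hardness of progress for unrestricted LTL is to be expected, and Theorem 14(b) is close to their result. The new step is Proposition 11, which obtains the full hardness from one negated atomic proposition, on a fixed search without violations.

Exact probabilistic model checking of LTL is known to be PSPACE-hard [5], and so is model checking of terminating systems against LTL on finite traces [2]. Theorem 20 adds a gap of almost one, for positive formulae and searches without violations. Evaluating a quantified Boolean formula along an exponentially long word goes back at least to Markey and Schnoebelen [10]. Their word is given in compressed form, whereas ours consists of independent random letters. The guarantee is a quantitative counterpart of the thorough semantics of Bruns and Godefroid [3], which also quantifies over the completions of a partial system.

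Theorem 14 concerns the exact progress and whether it is positive. For additive approximation, we have proved only the PSPACE lower bound of Theorem 20. By Theorem 25, that lower bound also applies to the guarantee, so no polynomial time algorithm computes the guarantee unless P = PSPACE. Within singly exponential time, however, a model checker can report the guarantee for every LTL formula, and this value is never smaller than the progress.
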